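# Formation Control and Orientation Alignment of Rigid Bodies on Trees from Distance Measurements Alone, with Order-Optimal Force

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies formation control with orientation alignment for fully actuated rigid bodies in 3D space when distances are the only measurements. Each agent measures one scalar, its distance to one neighbor in a tree. It has no bearing, orientation, velocity or inertial sensor, and it receives no messages. We assume a common clock, known bounds on the otherwise unknown masses, inertias, disturbances and initial velocities, and initial errors that lie inside the performance envelopes with a known margin. We construct a decentralized protocol that keeps the distance, bearing and relative orientation errors of all edges inside prescribed envelopes. Neighbors neither collide nor lose contact, and all angular velocities stay bounded. A steady state accuracy $\rho$ is obtained with forces of order $1/\rho$ and torques bounded independently of $\rho$, under measurement noise of order $\rho^2$. The order of the force is optimal: under disturbances of size $W$, any controller that measures only positions, keeps the angular velocities bounded and aligns two bodies to within $\rho<\pi/2$ needs forces of at least $W/\rho$. A known disturbance bound is also shown to be necessary.

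## 1. Introduction

A central question in the decentralized control of multi-agent systems is how much the agents must sense in order to accomplish a task. In formation control the usual answer is a trade-off (Oh et al., 2015). Relative positions in a common frame suffice on connected graphs, whereas fixing a shape by controlling distances calls for a rigid graph. If the agents are rigid bodies whose orientations must also be aligned, orientation measurements are added.

Nikou et al. (2016) imposed prescribed transient and steady state performance on the distances and relative orientations of uncertain rigid bodies over a tree. Later works treat the same problem on $SE(3)$ (Verginis et al., 2019), minimally rigid graphs (Mehdifar et al., 2020) and higher-order agents (Schaa et al., 2026). All these laws control distances but measure relative position vectors. Those that align orientations also measure relative orientations and the agent's own linear and angular velocity.

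Formation control that *measures* only distances to neighbors has been studied for point agents. Cao et al. (2011) use a stop-and-go strategy, and Jiang et al. (2017) superimpose planar circular motions to estimate relative positions and velocities. Suttner and Sun (2018, 2019) use oscillatory inputs to stabilize rigid formations of single and double integrators locally. Relative orientations can be computed from distances when the robots measure and exchange their own motion (Trawny et al., 2010).

These results leave open whether the task of Nikou et al. can be carried out from distances alone. There are three obstacles. A distance does not depend on the orientation of either body. The motions that could reveal orientations must themselves fit inside the performance envelopes. Finally, disturbance torques can spin up the whole formation without changing any relative pose.

We show that the task can be carried out, given a common clock and known bounds on the uncertainty and the initial conditions. One distance per agent suffices to control the complete relative pose on every edge of a tree, with forces $O(1/\rho)$ for accuracy $\rho$ (Theorem 1). Neither this order, nor the knowledge of a disturbance bound, nor the number of sensors can be improved (Theorem 2 and Proposition 1). To our knowledge, orientation alignment has not previously been obtained with distances as the only measurement and no communication.

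The protocol alternates between probing and correcting, as in the output feedback designs of Coron (1994) and Shim and Teel (2003). It also uses the fact that identical body-fixed thrusts turn misalignment into relative motion, which underlies the flocking model of Ferrante et al. (2013). The new element is a combination of three time scales that recovers bearings, relative orientations and the common spin at the optimal order of force.

Section 2 collects preliminaries and Section 3 states the problem. Section 4 contains the protocol and its analysis, Section 5 the lower bounds, and Section 6 the conclusions.

## 2. Notation and Preliminaries

### 2.1 Notation

The standard basis of $\mathbb R^3$ is $a_1,a_2,a_3$, and $\|\cdot\|$ is the Euclidean or the induced norm. We write $S(x)y=x\times y$ and define $\operatorname{sk}A\in\mathbb R^3$ by $S(\operatorname{sk}A)=(A-A^\top)/2$, so that $\|\operatorname{sk}A\|\le\|A\|$. The angle between two vectors is $\angle(x,y)$, and the angle of a rotation $E$ is $\angle E\in[0,\pi]$. Since $\|E-I\|=2\sin(\angle E/2)$ and $\|\operatorname{sk}E\|=\sin\angle E$, every $E\in SO(3)$ with $\|E-I\|\le\frac12$ satisfies

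$$\|E-I\|\le2\|\operatorname{sk}E\|,\qquad \|\operatorname{sk}(S(x)E)-x\|\le\|E-I\|\,\|x\|. \tag{1}$$

### 2.2 Prescribed Performance Control

Following Bechlioulis and Rovithakis (2008), performance is specified by confining errors to time-varying envelopes. Here a *performance function* is any continuous nonincreasing function on $[0,\infty)$ with a positive limit. The standard example is $(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty$.

### 2.3 Sampled-Data Systems

The following lemma is proved in Appendix A.

**Lemma 1.** *Let $0<\underline\lambda\le\bar\lambda$ and $C_1>0$. There are $K,h_0>0$ with the following property. Let $h\le h_0$, $t_n=t_0+nh$, and let $H$ be a constant symmetric matrix with spectrum in $[\underline\lambda,\bar\lambda]$. On an interval starting at $t_0$, let*

$$\ddot\xi=-Hu+r,\qquad \|r\|\le C_1(1+\|\xi\|\|u\|),\qquad \|\xi(t_0)\|\le C_1h^2,\quad\|\dot\xi(t_0)\|\le C_1h .$$

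*Suppose that*

$$u=\frac5{\bar\lambda}\Big(\frac{\hat\xi_n}{h^2}+\frac{\hat\xi_n'}{h}\Big)\quad\text{on }\big[t_n+\tfrac25h,\;t_n+\tfrac35h\big)$$

*and $u=0$ elsewhere, where $\|\hat\xi_n-\xi(t_n)\|\le C_1h^2$ and $\|\hat\xi'_n-\dot\xi(t_n)\|\le C_1h$. Then $\|\xi\|\le Kh^2$, $\|\dot\xi\|\le Kh$ and $\|u\|\le K$ on the whole interval.*

### 2.4 Graph Theory

Let $\mathcal G$ be a tree on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, rooted at agent 1, and let agent 2 be a child of the root. For $i\ne1$, let $i^+$ be the parent of $i$, and set $1^+=2$. The pairs $\{i,i^+\}$ list every edge exactly once when $i$ ranges over $\mathcal V\setminus\{1\}$, and also when $i$ ranges over $\mathcal V\setminus\{2\}$. We fix a two-coloring $c_i\in\{-1,1\}$, so that $c_{i^+}=-c_i$.

## 3. Problem Formulation

### 3.1 System Model

Agent $i$ has center of mass $p_i\in\mathbb R^3$, orientation $R_i\in SO(3)$ and body angular velocity $\omega_i$. Its motion obeys

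$$m_i\ddot p_i=R_if_i+m_ig(t)+w_i^f,\qquad \dot R_i=R_iS(\omega_i),\qquad J_i\dot\omega_i+\omega_i\times J_i\omega_i=u_i+w_i^u. \tag{2}$$

The inputs are the body-frame force $f_i$ and torque $u_i$. The disturbances $w_i^f,w_i^u$ are measurable functions of time. The locally integrable acceleration $g$ is unknown and common to all agents, as uniform gravity is.

**Assumption 1.** The constant masses and symmetric inertia matrices are unknown. Positive constants are known such that $\underline m\le m_i\le\bar m$, $\underline JI\preceq J_i\preceq\bar JI$ and $\|w_i^f\|,\|w_i^u\|\le W$.

**Assumption 2.** The agents share a clock and do not communicate. The only measurement of agent $i$ is

$$y_i(t)=\|p_{i^+}(t)-p_i(t)\|+\nu_i(t), \tag{3}$$

where $\nu_i$ is noise. It is available while the distance is below the sensing range $d_{i,\rm con}$ of the edge $\{i,i^+\}$.

### 3.2 Problem Statement

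The relative pose on an edge is

$$z_i=R_i^\top(p_{i^+}-p_i),\qquad Q_i=R_i^\top R_{i^+}.$$

Note that $\dot Q_i=S(\varpi_i)Q_i$ with $\varpi_i=Q_i\omega_{i^+}-\omega_i$.

The desired formation is given by $z_{i,\rm des}$ for $i\neq2$ and $Q_{i,\rm des}$ for $i\ne1$. The length $d_i=\|z_{i,\rm des}\|$ satisfies $0<d_{i,\rm col}<d_i<d_{i,\rm con}$, where $d_{i,\rm col}$ is the collision distance. Without loss of generality $Q_{i,\rm des}=I$. Indeed, one can replace $R_i$ by $R_iG_i$, where $G_1=I$ and $G_i=Q_{i,\rm des}G_{i^+}$, which only relabels the body axes.

The distance, bearing and orientation errors are

$$e_i^p=\|z_i\|^2-d_i^2,\quad e_i^b=\angle(z_i,z_{i,\rm des})\quad(i\ne2),\qquad e_i^q=\angle Q_i\quad(i\ne1).$$

As in Nikou et al. (2016), put $C_{i,\rm col}=d_i^2-d_{i,\rm col}^2$ and $C_{i,\rm con}=d_{i,\rm con}^2-d_i^2$. Given performance functions with $\rho_i^p(0)=1$, we require

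$$-C_{i,\rm col}\,\rho_i^p(t)<e_i^p<C_{i,\rm con}\,\rho_i^p(t),\qquad e_i^b<\rho_i^b(t),\qquad e_i^q<\rho_i^q(t). \tag{4}$$

The first condition implies $d_{i,\rm col}<\|z_i\|<d_{i,\rm con}$. The three conditions together fix the entire shape of the team. We denote by $\rho\in(0,1]$ the smallest limit of the performance functions.

**Assumption 3.** Positive constants $V_0,\eta,T$ are known such that $\|\omega_i(0)\|\le V_0$ and $\|\dot p_{i^+}(0)-\dot p_i(0)\|\le V_0$. Moreover, both the initial errors and the zero errors lie at least $\eta$ inside the bounds (4) evaluated at $t=T$.

For exponential performance functions, a margin $2\eta$ at $t=0$ gives the margin $\eta$ at some $T>0$ that does not depend on their limits. If $\rho_i^b(T),\rho_i^q(T)\ge\pi+\eta$, the initial bearings and orientations are arbitrary.

**Problem 1.** Under Assumptions 1–3, design causal laws $y_i\mapsto(f_i,u_i)$ such that (4) holds for all $t\ge0$ and the signals $f_i$, $u_i$, $\omega_i$ and $\dot p_{i^+}-\dot p_i$ are bounded.

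The common translation of the team is excluded from the problem because $g$ affects no measurement. By the *data* we mean the tree, the desired formation, $d_{i,\rm col}$, $d_{i,\rm con}$ and the constants in Assumptions 1 and 3. The data do not include $\rho$.

## 4. Problem Solution

### 4.1 Probing Signals

Choose six distinct nodes $s_k^\pm\in(0,1)$, $k=1,2,3$. Choose a smooth odd function $\beta:\mathbb R\to\mathbb R^3$, with compact support in $(-1,0)\cup(0,1)$, such that $\beta(s)=\pm(s-s_k^\pm/2)a_k$ near $s_k^\pm$. Define

$$\alpha=\beta',\qquad\gamma(s)=s\alpha(s)-2\beta(s).$$

Then $\alpha$ is even, $\gamma$ is odd and $\gamma''=s\alpha''$. Furthermore, $\alpha=\pm a_k$ near $s_k^\pm$, and $\gamma(s_k^\pm)=0$.

A *pulse* with center $t'$, half-width $\ell$ and strength $A$ is the body-frame force $A\ell^{-2}\alpha''(s)$, where $s=(t-t')/\ell$. For agent $i$, its *nominal displacement* is

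$$D(t)=\frac A{m_i}R_i(t')\big[\alpha(s)+\ell\,\omega_i(t')\times\gamma(s)\big]. \tag{5}$$

This vanishes near the center and near both ends of the pulse. Since $\gamma''=s\alpha''$, the acceleration caused by the pulse differs from $\ddot D$ by

$$\frac A{m_i\ell^2}\big[R_i(t)-R_i(t')-(t-t')\dot R_i(t')\big]\alpha''(s).$$

By Taylor's theorem, the norm of this difference is at most

$$\frac A{2m_i}\,\sup\|\alpha''\|\;\operatorname*{ess\,sup}_{|t-t'|\le\ell}\|\ddot R_i(t)\|. \tag{6}$$

### 4.2 Control Design

The protocol has parameters $\varepsilon,\theta,\kappa,\tau\in(0,1)$ and $\Omega>0$. Put

$$\delta=\kappa\tau^2,\qquad h=5\tau,\qquad t_n=3\tau+nh\quad(n\ge0).$$

Cycle $n$ consists of two *sensing windows*, $[t_n-2\tau,t_n]$ and $[t_n,t_n+2\tau]$, followed by the *correction interval* $[t_n+2\tau,t_n+3\tau)$. The force $f_i$ is the sum of the pulses described below and a corrective force $f_i^c$. Both $f_i^c$ and $u_i$ vanish outside the correction intervals. A quantity left undefined by a zero denominator or a zero vector is set to zero. The agent index is omitted from the estimates.

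**Step I-a (short pulses).** To *probe at time $t$*, agent $i$ applies a pulse with center $t'=t+c_i\delta$, half-width $\delta$ and strength $\tau^2$. The short pulses of $i$ and $i^+$ therefore never overlap. For each node $s$ it computes

$$P(s)=\frac{y_i^2(t'+\delta s)+y_i^2(t'-\delta s)}2,\qquad M(s)=\frac{y_i^2(t'+\delta s)-y_i^2(t'-\delta s)}{4\delta s},$$

and then the vectors

$$\zeta=\sum_{k=1}^3\frac{P(s_k^-)-P(s_k^+)}{4\tau^2}\,a_k,\qquad \zeta'=\sum_{k=1}^3\frac{M(s_k^-)-M(s_k^+)}{2\tau^2}\,a_k. \tag{7}$$

Every agent first probes at time $\tau/2$ and stores the mass estimate $\hat m_i=y_i(t')/\|\zeta\|$. Each later probe returns $\tilde z(t)=\hat m_i\zeta$ and $\tilde v(t)=\hat m_i\zeta'$.

**Step I-b (long pulses).** In a sensing window with center $t_w$, every agent applies a pulse with center $t_w$, half-width $\tau$ and strength $\varepsilon\hat m_i$. It also probes at the seven times $t_w$ and $t_w\pm\tau s_k^+$. It defines a matrix $\tilde Q(t_w)$ by

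$$\tilde Q(t_w)a_k=a_k+\frac{\tilde z(t_w+\tau s_k^+)+\tilde z(t_w-\tau s_k^+)-2\tilde z(t_w)}{2\varepsilon}. \tag{8}$$

The two windows of cycle $n$ give

$$\hat z_n=\frac{\tilde z(t_n+\tau)+\tilde z(t_n-\tau)}2,\qquad\hat z_n'=\frac{\tilde z(t_n+\tau)-\tilde z(t_n-\tau)}{2\tau}.$$

The matrices $\hat Q_n,\hat Q_n'$ are formed from $\tilde Q$ in the same way.

**Step II-a (references).** Fix smooth functions $\chi:[0,\infty)\to[0,1]$ and $\psi:[0,\infty)\to\mathbb R$ that vanish on $[T/2,\infty)$ and satisfy $\chi(0)=\dot\psi(0)=1$, $\dot\chi(0)=\psi(0)=0$. After the windows of cycle 0, each agent selects, as needed:

- $\phi^b\perp z_{i,\rm des}$ of norm $\angle(\hat z_0,z_{i,\rm des})$, such that $e^{S(\phi^b)}z_{i,\rm des}$ points along $\hat z_0$;
- $\phi^q$ of norm at most $\pi$, such that $e^{S(\phi^q)}$ is a rotation nearest to $\hat Q_0$;
- $\hat\varpi=\operatorname{sk}(\hat Q_0'\hat Q_0^\top)$.

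With $\chi,\psi$ evaluated at $t-t_0$, the references are

$$z_i^r=\frac{d_i+\chi\,(\|\hat z_0\|-d_i)}{d_i}\,e^{\chi S(\phi^b)}z_{i,\rm des}+\psi\,\hat z_0'\quad(i\ne2),\qquad Q_i^r=e^{\psi S(\hat\varpi)}e^{\chi S(\phi^q)}\quad(i\ne1). \tag{9}$$

**Step II-b (corrections).** In the correction interval of cycle $n$, with the references evaluated at $t_n$, set

$$\begin{aligned}f_i^c&=5\underline m\Big(\frac{\hat z_n-z_i^r}{h^2}+\frac{\hat z_n'-\dot z_i^r}h\Big)&&(i\ne2),\\ u_i&=5\underline J\,\operatorname{sk}\Big(\frac{\hat Q_nQ_i^{r\top}}{h^2}+\frac{\hat Q_n'Q_i^{r\top}+\hat Q_n\dot Q_i^{r\top}}h\Big)&&(i\ne1),\end{aligned} \tag{10}$$

and $f_2^c=0$.

**Step III (common spin).** It remains to define $u_1$. Let $b=z_{1,\rm des}/d_1$ and fix a unit vector $b_\perp\perp b$. Let $\hat v_n$ be the component of agent 1's estimate $\tilde v(t_n+\tau)$ orthogonal to $b$.

Put $L=\lfloor\theta/h\rfloor$. A *block* is an interval $[t_n,t_{n+L}]$. To *apply the impulse $\Lambda$* in a block means to set $u_1=\Lambda/(L\tau)$ in its $L$ correction intervals.

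Until the first $t_n\ge T$, set $u_1=0$. From then on, repeat the following round of three blocks, where $t_n$ denotes the start of the round.

1. If $\|\hat v_n\|<2d_1$, apply the impulse $4\bar Jb_\perp$. Otherwise apply no torque.
2. Apply no torque. Then, with $\hat v=\hat v_{n+2L}$, compute
$$\hat a=-\frac1{Lh}\Big(\hat v-\hat v_{n+L}+\frac1{\hat m_1}\int_{t_{n+L}}^{t_{n+2L}}f_1^c\,dt\Big),\qquad\tilde\omega=\frac{b\times\hat v}{d_1}+\frac{\hat a^\top(b\times\hat v)}{\|\hat v\|^2}\,b. \tag{11}$$
3. Apply the impulse $-\underline J\hat\omega$, where $\hat\omega$ is the projection of $\tilde\omega$ onto the ball of radius $\Omega$ about the origin.

The protocol is causal, because the estimates with index $n$ are available when the correction interval of cycle $n$ begins.

**Remark 1.** Each time scale has its own purpose. A short pulse moves an agent by $O(\tau^2)$ and reveals the direction of its neighbor. A long pulse moves an agent by a fixed amount, which may be much larger than the final envelope. All agents execute it together, so their *relative* displacement is proportional to their misalignment. It thus measures the orientation error and fits inside the envelope once that error is small. Step III makes the edge $\{1,2\}$ turn, so that a spin about this edge shows up in the force agent 1 needs to hold its position.

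### 4.3 Stability Analysis

**Theorem 1.** *Under Assumptions 1–3, there are functions $\chi,\psi$ and positive constants $\Omega,\varepsilon,\theta,\kappa,c,C$, depending only on the data, with the following property. If $\tau=c\sqrt\rho$ and $|\nu_i|\le\rho^2/C$, then the protocol of Section 4.2 solves Problem 1. Moreover, for all $i\in\mathcal V$ and $t\ge0$,*

$$\|f_i(t)\|\le C/\rho,\qquad\|u_i(t)\|\le C,\qquad\|\omega_i(t)\|\le C.$$

**Proof.** We analyze the system as if (3) were always available. This is legitimate, since we will prove (4), which keeps every edge within sensing range. The inputs are finite on each cycle and $\frac d{dt}\|J_i\omega_i\|\le\|u_i\|+W$, so the solution exists for all $t\ge0$. We write $j=i^+$.

**Phase A: constants and a priori bounds.** Let $\bar d=\max_id_{i,\rm con}$ and $V_1=V_0(2+\bar d)+1$. By uniform continuity there is $\sigma\in(0,\eta)$ such that moving a point of the shell $d_{i,\rm col}\le\|z\|\le d_{i,\rm con}$ by at most $\sigma$ changes $e_i^p$ and $e_i^b$ by less than $\eta$. Fix $\chi$, and fix $\psi$ with $V_1\sup|\psi|\le\sigma/4$.

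Choose $B\ge\max\{V_1,\bar d+1\}$ that bounds the references (9) and their first two derivatives whenever $\|\hat z_0\|\le\bar d+1$ and $\|\hat z_0'\|,\|\hat\varpi\|\le V_1$. Define

$$\Gamma=\bar J/\underline J,\qquad\bar W=W/\underline m+1,\qquad\Delta_0=1+\frac{2\bar W+1}{d_1},\qquad\Delta_1=4\Gamma+\Delta_0+1,$$

$$\Omega_0=\frac{\bar JV_0+W(T+1)}{\underline J},\qquad\Omega_1=\max\{\Omega_0,\Gamma\Delta_1\}+\Delta_1,\qquad\Omega=\Omega_1+N(B+1).$$

The parameters $\varepsilon,\theta,\kappa,\tau$ will be taken small, in this order.

Let $\bar p_i$ be $p_i$ minus the nominal displacements (5) of all pulses of agent $i$. Put

$$\bar z_i=R_i^\top(\bar p_j-\bar p_i),\qquad\bar v_i=R_i^\top(\dot{\bar p}_j-\dot{\bar p}_i)=\dot{\bar z}_i+\omega_i\times\bar z_i,\qquad E_i=Q_iQ_i^{r\top}.$$

Let $t^*$ be the supremum of the times up to which

$$\|\omega_i\|\le\Omega\ \ (i\in\mathcal V),\qquad\|\bar z_i\|,\|\dot{\bar z}_i\|\le B+1\ \ (i\ne2),\qquad\|E_i-I\|\le\tfrac12\ \ (i\ne1,\ t\ge t_0). \tag{12}$$

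These conditions also bound $\bar z_2=-Q_2\bar z_1$ and $\bar v_2=-Q_2\bar v_1$. Phases B–D take place on $[0,t^*)$.

No control torque acts during a pulse. For small $\tau$, throughout any pulse that starts before $t^*$, we therefore have $\|\omega_i\|\le\Omega+1$, and $\|\ddot R_i\|$ is bounded in terms of the data. The first probe precedes all long pulses, and Phase B shows that it gives $\hat m_i\le2m_i$. By (5) and (6), we can now fix $\varepsilon$ so that, for all small $\tau$,

$$\ddot{\bar p}_i=g+\frac{R_if_i^c}{m_i}+\bar w_i,\qquad\|\bar w_i\|\le\bar W,\qquad\|z_i-\bar z_i\|\le\sigma/4. \tag{13}$$

From here on, the constants in $O(\cdot)$ depend only on the data. Those in $O_\theta(\cdot)$ may also depend on $\theta$. Neither depend on $\kappa$, $\tau$ or $t^*$.

**Phase B: accuracy of the estimates.** Consider a probe of agent $i$ at time $t$, with pulse center $t'$. For small $\tau$, on $[t-2\delta,t+2\delta]$ either there is no long pulse or the function $\alpha$ of the long pulse is constant. The long displacements then have bounded first derivative and zero second derivative. Agent $j$ applies no short pulse on $[t'-\delta,t'+\delta]$.

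Let $z=z_i(t')$ and $v=R_i(t')^\top(\dot p_j-\dot p_i)(t')$. By (5) and (13),

$$R_i(t')^\top(p_j-p_i)(t'+\delta s)=z+\delta s\,v-\frac{\tau^2}{m_i}\big[\alpha(s)+\delta\,\omega_i(t')\times\gamma(s)\big]+O(\delta^2).$$

At the nodes and their negatives, $\gamma$ vanishes. We will choose $C$ so that $|\nu_i|\le\delta^2$. Taking squared norms gives

$$P(s_k^\pm)=\Big\|z\mp\frac{\tau^2}{m_i}a_k\Big\|^2+O(\delta^2),\qquad M(s_k^\pm)=\Big(z\mp\frac{\tau^2}{m_i}a_k\Big)^{\!\top}v+O(\delta).$$

Since $\delta=\kappa\tau^2$, (7) yields

$$\zeta=z/m_i+O(\tau^2),\qquad\zeta'=v/m_i+O(\kappa).$$

At the first probe, $\|z\|$ is at least half the collision distance, so $\hat m_i=m_i+O(\tau^2)$. All short displacements of $i$ and $j$ vanish at both $t$ and $t'$, so $z_i(t')=z_i(t)+O(\delta)$. Near a window center the long displacements vanish as well. Hence

$$\tilde z(t)=z_i(t)+O(\tau^2),\qquad\tilde v(t_w)=\bar v_i(t_w)+O(\kappa). \tag{14}$$

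Next consider $t=t_w+\tau s$ in a sensing window, and evaluate $Q_i,\omega_i,\varpi_i$ at $t_w$. We use (5), $\hat m_i/m_i=1+O(\tau^2)$, and the two identities

$$R_i(t)^\top=(I-\tau sS(\omega_i))R_i(t_w)^\top+O(\tau^2),$$

$$Q_i(\omega_j\times\gamma)-\omega_i\times\gamma=\varpi_i\times Q_i\gamma+\omega_i\times(Q_i-I)\gamma.$$

As the short displacements are $O(\tau^2)$, they give

$$z_i(t)-\bar z_i(t)=\varepsilon(Q_i-I)\alpha+\varepsilon\tau\big[\varpi_i\times Q_i\gamma+\omega_i\times(Q_i-I)(\gamma-s\alpha)\big]+O(\tau^2). \tag{15}$$

The bracket is odd in $s$. In the sensing windows $\ddot{\bar z}_i$ and $\ddot Q_i$ are $O(1)$, because no corrective input acts there. In particular, $\bar z_i(t)=\bar z_i(t_w)+\tau s\,\dot{\bar z}_i(t_w)+O(\tau^2)$. All terms of first order in $\tau$ therefore cancel in (8), and $\tilde Q(t_w)=Q_i(t_w)+O(\tau^2)$. Averaging and differencing over the two windows, we obtain

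$$\hat z_n-\bar z_i(t_n),\ \ \hat Q_n-Q_i(t_n)=O(\tau^2),\qquad\hat z_n'-\dot{\bar z}_i(t_n),\ \ \hat Q_n'-\dot Q_i(t_n)=O(\tau). \tag{16}$$

These estimates do not use the last condition in (12). On $[0,5\tau]$ no corrective input acts, so $\omega_i$, $\bar z_i$, $\dot{\bar z}_i$ and $Q_i$ change by $O(\tau)$ and the other conditions hold. Thus (16) holds for $n=0$, and $B$ bounds the references. Define the tracking errors

$$\xi_i^p=\bar z_i-z_i^r,\qquad\xi_i^q=\operatorname{sk}E_i.$$

By (9) and (16), at $t_0$ they are $O(\tau^2)$ and their derivatives are $O(\tau)$. Moreover, $E_i=I+O(\tau^2)$ on $[t_0,5\tau]$. Hence $t^*>5\tau$.

**Phase C: tracking.** Owing to the projection in Step III, $\|u_1\|=O_\theta(1)$. For $i\ne1$, (12) gives

$$\ddot Q_i=-S(\dot\omega_i)Q_i+Q_iS(\dot\omega_j)+O(1).$$

With (1) and (2), it follows that

$$\ddot\xi_i^q=-J_i^{-1}u_i+O\big(1+\|u_j\|+\|\xi_i^q\|\|u_i\|\big).$$

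By (16), the torque (10) has the form required by Lemma 1, with $H=J_i^{-1}$ and $\bar\lambda=1/\underline J$. We apply the lemma successively along the tree, starting with the children of agent 1. At each step $u_j$ has already been bounded. This bounds all torques by $O_\theta(1)$.

For $i\ne2$, differentiating $\bar z_i$ twice and using (13) gives

$$\ddot\xi_i^p=-f_i^c/m_i+O\big(1+\|u_i\|+\|f_j^c\|\big).$$

The chain $i,i^+,i^{++},\dots$ reaches agent 2, for which $f_2^c=0$. We can therefore apply Lemma 1 successively again, with $H=I/m_i$ and $\bar\lambda=1/\underline m$. Altogether,

$$\xi_i^p,\ \xi_i^q=O_\theta(\tau^2),\qquad\dot\xi_i^p,\ \dot\xi_i^q=O_\theta(\tau),\qquad f_i^c,\ u_i=O_\theta(1). \tag{17}$$

Write $\dot Q_i^r=S(\varpi_i^r)Q_i^r$, so that $\|\varpi_i^r\|\le B$. Then $\dot E_i=S(\varpi_i-E_i\varpi_i^r)E_i$, and (1) gives

$$\|E_i-I\|=O_\theta(\tau^2),\qquad\|\varpi_i-E_i\varpi_i^r\|\le2\|\dot\xi_i^q\|=O_\theta(\tau). \tag{18}$$

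**Phase D: the common spin.** We show that $\|\omega_1\|\le\Omega_1$. Before the first round, $u_1=0$ and hence $\|\omega_1\|\le\Omega_0$.

For $t\ge T$ we have $z_1^r=z_{1,\rm des}$. By (14) and (17),

$$\bar v_1=d_1\,\omega_1\times b+O_\theta(\tau),\qquad\hat v_n=d_1\,\omega_1(t_n)\times b+O(\kappa)+O_\theta(\tau). \tag{19}$$

Within a block, $\omega_1$ changes by $J_1^{-1}\int u_1\,dt$ plus a drift of size $O(\theta)$. We take $\theta,\kappa,\tau$ so small that this drift is at most $1/4$, the error in $\hat v_n$ in (19) is at most $d_1/4$, and $Lh\ge\theta/2$.

Consider a round starting at $t_n$, and let $\omega=\omega_1(t_{n+2L})$. We claim that $\|\omega\times b\|\ge5/4$.

- If $\|\hat v_n\|\ge2d_1$, then $\|\omega_1(t_n)\times b\|\ge7/4$, and the drift over two blocks is at most $1/2$.
- Otherwise $b_\perp^\top\omega_1(t_n)\ge-9/4$. The impulse increases this component by $4\bar J\,b_\perp^\top J_1^{-1}b_\perp\ge4$, so $b_\perp^\top\omega\ge5/4$.

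This proves the claim, and (19) then gives $\|\hat v\|\ge d_1$.

Since $f_2^c=0$, (13) implies

$$\dot{\bar v}_1=-\omega_1\times\bar v_1-f_1^c/m_1+R_1^\top(\bar w_2-\bar w_1).$$

In the second block, $\omega_1=\omega+O(\theta)$ and $\bar v_1=\hat v+O(\theta+\kappa)+O_\theta(\tau)$. Integrating over this block and comparing with (11), we get

$$\|\hat a-\omega\times\hat v\|\le2\bar W+O(\theta)+O(\kappa/\theta)+O_\theta(\tau).$$

We fix $\theta$, then $\kappa$, and then take $\tau$ small, so that the right side is at most $2\bar W+1$.

Because $\hat v\perp b$, we have $(\omega\times\hat v)^\top(b\times\hat v)=(b^\top\omega)\|\hat v\|^2$. Also $b\times(\omega\times b)=\omega-(b^\top\omega)b$. Consequently,

$$\|\tilde\omega-\omega\|\le\frac14+\frac{2\bar W+1}{d_1}\le\Delta_0.$$

Since $\|\omega\|\le\Omega$, the projection does not increase this error.

When a fraction $\lambda\in[0,1]$ of the last impulse has been applied,

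$$\|\omega_1\|\le\|(I-\lambda\underline JJ_1^{-1})\omega\|+\Delta_0+\tfrac14\le(1-\lambda/\Gamma)\|\omega\|+\Delta_0+\tfrac14.$$

Let $x=\|\omega_1(t_n)\|$. In the first two blocks, $\|\omega_1\|\le x+4\Gamma+\frac12$. It follows that $\|\omega_1\|\le x+\Delta_1$ throughout the round, and $\|\omega_1\|\le(1-1/\Gamma)x+\Delta_1$ at its end. By induction, every round starts with $x\le\max\{\Omega_0,\Gamma\Delta_1\}$. Hence $\|\omega_1\|\le\Omega_1$.

**Phase E: conclusion.** For small $\tau$, (18) gives $\|\omega_i\|\le\|\omega_j\|+B+1$ for $i\ne1$. Thus

$$\|\omega_i\|\le\Omega_1+(N-1)(B+1)<\Omega.$$

By (17) and (18), the other conditions in (12) also hold with a uniform margin. By continuity, $t^*=\infty$.

We verify (4) on $[0,T]$. Let $Z_i$ be the set of vectors whose length is between $d_i$ and $\|z_i(0)\|$ and whose angle with $z_{i,\rm des}$ is at most $e_i^b(0)$. By Assumption 3 and monotonicity of the performance functions, all points of $Z_i$ satisfy the distance and bearing bounds on $[0,T]$ with margin $\eta$.

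Since $\hat z_0=z_i(0)+O(\tau)$, the first term of $z_i^r$ in (9) stays within $O(\tau)$ of $Z_i$. The second term has norm at most $\sigma/4$. By (13) and (17), $z_i$ stays within $\sigma/2+O_\theta(\tau)\le\sigma$ of $Z_i$. Similarly,

$$e_i^q\le\angle E_i+|\psi|\,\|\hat\varpi\|+\|\phi^q\|\le e_i^q(0)+\sigma/4+O_\theta(\tau)<e_i^q(0)+\eta.$$

On $[0,t_0]$ the same conclusions follow from $\bar z_i=z_i(0)+O(\tau)$ and $Q_i=Q_i(0)+O(\tau)$. So (4) holds on $[0,T]$.

For small $\tau$, the references equal their desired values on $[T-2\tau,\infty)$. There, (18) gives $Q_i-I=O_\theta(\tau^2)$ and $\varpi_i=O_\theta(\tau)$. This includes $i=1$, since $Q_1=Q_2^\top$. By (15), $z_i-\bar z_i=O_\theta(\tau^2)$ for $t\ge T$, even during the long pulses. With (17), all errors $e_i^p,e_i^b,e_i^q$ are $O_\theta(\tau^2)$ on $[T,\infty)$.

Now set $\tau=c\sqrt\rho$. Since $\rho\le1$, a sufficiently small $c$, depending only on the data, meets all the smallness conditions on $\tau$ and gives (4) on $[T,\infty)$.

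The long pulses, short pulses and corrective forces have sizes $O(\tau^{-2})$, $O(\kappa^{-2}\tau^{-2})$ and $O_\theta(1)$, respectively. The admissible noise is $\delta^2=\kappa^2c^4\rho^2$. The relative velocities are bounded by (5) and (12). A sufficiently large $C$ completes the proof. ∎

**Remark 2.** Relative poses compose along the paths of the tree. For $t\ge T$, the relative pose of *every* pair of agents is therefore within a constant multiple of $\rho$ of its desired value. Thus $N-1$ measured distances control all $6(N-1)$ degrees of freedom of the shape, and no graph rigidity is needed.

**Remark 3.** The model is more specific than that of Nikou et al. (2016), who allow state-dependent dynamics with no known bounds. The constants in Theorem 1 may grow exponentially with the depth of the tree. The common spin is kept bounded but is not driven to zero. As in that paper, collision avoidance is guaranteed only between neighbors.

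## 5. Lower Bounds

The next result allows much more information than Assumption 2. A *position-based controller* is any deterministic causal law, with locally bounded inputs, whose measurements are functions of $p_1,\dots,p_N$. It may be centralized and may know the masses, the inertias and the initial state. Its *nominal run* is a closed-loop solution on $[0,\infty)$ with zero disturbances and noise.

**Theorem 2.** *Consider (2) under a position-based controller. Fix an initial state and an edge $\{i,i^+\}$, $i\ne1$.*

*(i) Let $0<\rho<\pi/2$. Suppose that $\limsup_{t\to\infty}e_i^q(t)\le\rho$ for all disturbances bounded by $W$, and that the angular velocities are bounded in the nominal run. Then, in the nominal run, both agents $l\in\{i,i^+\}$ satisfy*

$$\limsup_{t\to\infty}\|f_l(t)\|\ge\frac W{2\sin(\rho/2)}\ge\frac W\rho.$$

*(ii) For every $t_1>0$ there is a bounded disturbance for which $e_i^q(t_1)=\pi$. Hence no orientation envelope that falls below $\pi$ can be guaranteed without a known disturbance bound.*

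**Proof.** Take the nominal run and a smooth function $\vartheta(t)$ that vanishes near $t=0$. Replace $R_l$ by $GR_l$, where $G=e^{\vartheta S(a_1)}$. Keep all positions, all other orientations and all inputs unchanged. The angular velocity of agent $l$ becomes $\omega_l'=\omega_l+\dot\vartheta R_l^\top a_1$. The modified motion solves (2) with

$$w_l^f=(I-G)R_lf_l,$$

$$w_l^u=J_l\big(\ddot\vartheta R_l^\top a_1-\dot\vartheta\,\omega_l\times R_l^\top a_1\big)+\omega_l'\times J_l\omega_l'-\omega_l\times J_l\omega_l.$$

The measurements are unchanged, so this is again a closed-loop solution.

(i) Suppose the first inequality fails. Then there are $\vartheta_0\in(\rho,\pi/2)$ and $t_1>0$ such that $2\sin(\vartheta_0/2)\|f_l(t)\|\le W$ for all $t\ge t_1$. After $t_1$, let $\vartheta$ move monotonically from $0$ to $\vartheta_0$ and then remain constant. This gives $\|w_l^f\|\le W$. Since $\omega_l$ is bounded, a sufficiently slow transition also gives $\|w_l^u\|\le W$. The same holds for $-\vartheta$.

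The two resulting relative orientations eventually differ by a rotation of angle $2\vartheta_0>2\rho$. By the triangle inequality on $SO(3)$, they cannot both satisfy $\limsup e_i^q\le\rho$.

(ii) The construction applies to any smooth curve $G(t)\in SO(3)$ that equals $I$ near $t=0$. Choose it so that the relative orientation at $t_1$ is a half-turn. The required disturbances are bounded on $[0,t_1]$, and we set them to zero afterwards. ∎

Suppose that the smallest limit $\rho$ is attained by an orientation envelope, for instance when all limits are equal. Theorems 1 and 2 then show that the least peak force $F^*(\rho)$ with which Problem 1 can be solved from noise-free distances satisfies

$$\frac W\rho\le F^*(\rho)\le\frac C\rho.$$

Measuring all positions exactly and centralizing the controller would therefore not improve the order in $\rho$.

**Proposition 1.** *Suppose that the agents measure only inter-agent distances and do not communicate. If the objectives of Problem 1 are met for all systems satisfying Assumption 1, then every agent measures at least one distance, and at least $N-1$ distinct distances are measured.*

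**Proof.** An agent without measurements applies a fixed torque signal. Take $J_i=\underline JI$ and $w_i^u=\pm Wa_1$. The two resulting angular velocities differ by $2Wt\,a_1/\underline J$, so one of them is unbounded.

Suppose next that the measured pairs form a disconnected graph. Starting from an undisturbed run, add the acceleration $(W/\bar m)a_1$ to all agents of one component. This is an admissible disturbance and changes no measurement. In one of the two runs, the distance between that component and the remaining agents is unbounded, contradicting (4). ∎

## 6. Conclusions and Future Work

Given a common clock and known bounds on the uncertainty and the initial conditions, one distance per agent suffices for prescribed performance control of the relative positions and orientations of fully actuated rigid bodies on a tree. This number of sensors is minimal, and the force needed for accuracy $\rho$ has exact order $1/\rho$. The results are analytical, and the constants have not been optimized or evaluated numerically. Open questions include unsynchronized clocks, the best dependence on the number of agents, and the largest admissible measurement noise.

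## Appendix A. Proof of Lemma 1

Assume first that $\|r\|\le2C_1$. Put $X_n=\xi(t_n)/h^2$, $Y_n=\dot\xi(t_n)/h$ and $\bar H=H/\bar\lambda$. The input acts for a time $h/5$, centered at the midpoint of $[t_n,t_{n+1}]$. Integration gives

$$X_{n+1}=X_n+Y_n-\tfrac12\bar H(X_n+Y_n)+O(1),\qquad Y_{n+1}=Y_n-\bar H(X_n+Y_n)+O(1),$$

with constants depending only on $C_1$.

In an orthonormal eigenbasis of $\bar H$, the recursion splits into blocks

$$A_\mu=\begin{bmatrix}1-\mu/2&1-\mu/2\\-\mu&1-\mu\end{bmatrix},\qquad\mu\in[\underline\lambda/\bar\lambda,\,1].$$

We have

$$\det A_\mu=1-\mu/2\in(0,1),\qquad 1-\operatorname{tr}A_\mu+\det A_\mu=\mu>0,\qquad 1+\operatorname{tr}A_\mu+\det A_\mu=4-2\mu>0.$$

By the Jury criterion, both eigenvalues lie in the open unit disk. Since $\mu$ ranges over a compact set, $\|A_\mu^n\|\le C_2q^n$ with constants $C_2$ and $q<1$ independent of $\mu$. Hence $X_n$ and $Y_n$ are uniformly bounded, and so is $u$. Integrating between sampling times yields the three claimed bounds, with a constant $K$ that depends only on $C_1,\underline\lambda,\bar\lambda$.

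For the general case, take $h_0<1/K$ and argue by induction on $n$. Suppose that $\|r\|\le2C_1$ up to $t_n$. The bound on $(X_n,Y_n)$ then gives $\|u\|\le K$ on $[t_n,t_{n+1}]$. As long as $\|\xi\|\le1/K$ on this interval, we have $\|r\|\le2C_1$, and therefore $\|\xi\|\le Kh^2<1/K$. By continuity, $\|\xi\|$ never reaches $1/K$. Thus $\|r\|\le2C_1$ up to $t_{n+1}$, which completes the induction. ∎
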